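# The Number of Crossings of Empirical Lorenz Curves for Left Truncated and Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

How often does the product-limit estimator of a Lorenz curve cross the curve that it estimates? We consider randomly left truncated data from a stationary sequence whose strong mixing coefficients decay faster than every power. We assume regular variation at both ends, no ties, no clustering of extremes and a nondegeneracy condition. The number of crossings divided by $\log n$ then converges in probability to an explicit constant, which involves three tail indices and does not involve the dependence. The constant changes form when the variance becomes infinite or when Woodroofe's integrability condition fails. We exclude the two critical indices and the case in which both failures occur. The same law holds for two independent samples. In particular, the Lorenz curves of two independent uniform points of the simplex in $\mathbb R^n$ cross about $\frac{1+\sqrt3}{2\pi}\log n$ times.

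**Keywords:** Crossings; Lorenz curve; Majorization; Strong mixing; Truncated data

## Introduction

Let $X$ be a positive random variable with distribution function (df) $F$, quantile function $Q$ and finite mean $\mu$. Its *Lorenz curve* is
$$L_F(p)=\frac1\mu\int_0^pQ(s)\,ds,\qquad 0\le p\le1 .$$
Two income distributions are ranked in the Lorenz order exactly when their curves do not cross. To count crossings, let $\mathcal S(f)$ be the supremum of those $m\ge0$ for which there are $t_0<\dots<t_m$ with $f(t_{i-1})f(t_i)<0$ for all $i$.

The size of the error of an empirical Lorenz curve is well understood. For independent data, Goldie [10] proved weak convergence and Csörgő et al. [5] gave strong approximations. Beare and Kaji [2] found the exact conditions for weak convergence. They also showed that under infinite variance the error of the sample mean determines the limit in integral norms. Tse [17] treated truncated and censored data. Bolbolian Ghalibaf et al. [4] studied Gaussian approximation and the law of the iterated logarithm for left truncated, strong mixing data, with the curve trimmed to an interval $[p_0,p_1]\subset(0,1)$.

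Less is known about the sign of the error. The closest work concerns two independent uniform points of the simplex, that is, two complete exponential samples. Cunden et al. [7] proved that their Lorenz curves cross at least once with probability tending to one. Jain et al. [12] bounded the probability of no crossing by $O((n/\log n)^{-1/16})$, and remarked that their representation of the order statistics is unavailable for other Dirichlet laws. Logarithmic counts are known for the windings of integrated Brownian motion (McKean [13]).

This paper determines the number of crossings to first order. To our knowledge the answer is new even for complete independent samples. Almost all crossings occur outside any fixed $[p_0,p_1]$, so we do not trim.

Let $X_1,X_2,\dots$ be strictly stationary with df $F$. Let $T_1,T_2,\dots$ be nonnegative, independent and identically distributed, and independent of the $X_i$. Their df $G$ is continuous except possibly at $0$, so $T_i\equiv0$ gives complete data. Among the first $N$ pairs we observe the $n$ pairs with $T_i\le X_i$. The product-limit estimator (see [16], [18]) is
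$$\hat F_n(x)=1-\prod_{i\le N:\,T_i\le X_i\le x}\Big(1-\frac1{\#\{j\le N:T_j\le X_i\le X_j\}}\Big).\tag{1.1}$$
We write $\mu_n$ for its mean and $L_n$ for its Lorenz curve. Limits are taken as $N\to\infty$. Under the assumptions below, $n/N\to P(T_1\le X_1)>0$, so $\log n\sim\log N$.

**Definition 1.** The strong mixing coefficient $\alpha(m)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $j\ge1$, $A\in\sigma(X_i:i\le j)$ and $B\in\sigma(X_i:i\ge j+m)$.

Put $U_i=F(X_i)$, $q=Q'$ and $g=G\circ Q$. We use four assumptions.

**A.** $\alpha(m)=O(m^{-s})$ for every $s>0$, and $P(X_1=X_j)=0$ for $j\ge2$.

**B.** $F$ has a continuous positive density on $(0,\infty)$. As $u\downarrow0$, the functions $q(u)$, $q(1-u)$ and $g(u)>0$ are regularly varying with indices $\kappa-1$, $-\xi-1$ and $\theta$, where $\kappa\ge0$, $0\le\xi<1$ and $\theta\ge0$.

**C.** For some $C,\eta>0$, all $j\ge2$ and all $u\in(0,1)$,
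$$P(U_1\le u,\,U_j\le u)+P(U_1\ge1-u,\,U_j\ge1-u)\le Cu^{1+\eta}.$$

**D.** For each $p\in(0,1)$,
$$\liminf_{N\to\infty} N^{-1}\operatorname{Var}\sum_{i\le N}\big\{(Q(p)-X_i)^++L_F(p)X_i\big\}>0 .$$

The mixing rate in **A** is implied by the rate assumed in [4]. Assumption **D** says that the Lorenz process of the untruncated sequence is nowhere degenerate. Assumptions **A**, **C** and **D** hold for independent data.

The variance of $X$ is finite for $\xi<1/2$ and infinite for $\xi>1/2$. Woodroofe's [18] condition $\int dF/G<\infty$ holds for $\theta<1$ and fails for $\theta>1$.

## Results

For $\theta<1$ and $\xi<1/2$, respectively, define
$$c_-=\frac{\sqrt{(1-\theta)(1-\theta+2\kappa)}}{2\pi(1+\theta)},\qquad c_+=\frac{\sqrt{1-2\xi}}{2\pi}.\tag{2.1}$$
These are the contributions of the lowest and the highest incomes. Throughout, $0<p_0<p_1<1$ are fixed.

**Theorem 1.** Under Assumptions **A**–**D**, if $\theta<1$ and $\xi<1/2$, then
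$$\frac{\mathcal S(L_n-L_F)}{\log n}\to c_-+c_+\quad\text{in probability.}\tag{2.2}$$
The number of sign changes on $[p_0,p_1]$ is bounded in probability.

**Proof.** See the Appendix. □

Beyond either threshold, one end no longer contributes to the limit. It also removes a fixed proportion of the crossings at the opposite end.

**Theorem 2.** Under Assumptions **A**–**C**, in probability,
$$\frac{\mathcal S(L_n-L_F)}{\log n}\to\begin{cases}2(1-\xi)\,c_-&\text{if }\theta<1,\ \xi>1/2,\\[2pt] \dfrac{2}{1+\theta}\,c_+&\text{if }\theta>1,\ \xi<1/2.\end{cases}\tag{2.3}$$
In both cases the probability of a sign change on $[p_0,p_1]$ tends to zero.

**Proof.** See the Appendix. □

For example, the lognormal law has $\kappa=\xi=0$. The limit is then $1/(\pi(1+\theta))$ for every $\theta\ne1$. We make no claim when $\theta=1$, when $\xi=1/2$, or when $\theta>1$ and $\xi>1/2$ together.

**Theorem 3.** Let $L'$ be the estimator computed from an independent copy of the $N$ pairs. Theorems 1 and 2 hold, under their respective assumptions and with the same constants, for $L_n-L'$ in place of $L_n-L_F$.

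**Proof.** See the Appendix. □

**Corollary.** Fix $s>0$. Let $x$ and $y$ be the increasing rearrangements of two independent Dirichlet$(s,\dots,s)$ vectors in $\mathbb R^n$. The number of sign changes of $j\mapsto\sum_{i\le j}(x_i-y_i)$, divided by $\log n$, converges in probability to $(1+\sqrt{1+2/s})/(2\pi)$.

**Proof.** The partial sums are the ordinates of the piecewise linear Lorenz curves of two complete gamma samples with shape $s$. Apply Theorem 3 with $\theta=\xi=0$ and $\kappa=1/s$. □

Thus two such vectors are incomparable under majorization with probability tending to one. For $s=1$ this consequence is the theorem of [7]. Unlike [12], we give no rate for the exceptional probability.

## Appendix

We first replace the Lorenz curves by integrated distribution functions. We then expand the estimator with weighted remainders, in the spirit of [6], and count zeros on a logarithmic scale. The idea of controlling the count by excluding nearly double zeros comes from the theory of random polynomials [14].

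The following classical facts are used.

* Complex variables bounded by $1$ and separated by $m$ time steps have covariance at most $16\alpha(m)$ in modulus. Bounded stationary sequences with summable mixing coefficients satisfy the central limit theorem, with convergence of variances [11].
* Potter's bounds and Karamata's theorem [3]. In particular, a sum over dyadic points of a regularly varying function of nonzero index has the order of its extreme term.
* Esseen's inequality [9]: if $(Y,B)$ has characteristic function $\varphi$, then $P(|Y|\le s,|B|\le t)\le Cst\iint_{|x|\le1/s,\,|y|\le1/t}|\varphi|$.
* Rice's formula [1]: a centered stationary $C^1$ Gaussian process $Y$ has on average $\pi^{-1}(EY'^2/EY^2)^{1/2}$ zeros per unit time.
* Bulinskaya's lemma [1]: a $C^1$ process $f$ on a compact interval with uniformly bounded one-dimensional densities almost surely has no point where $f=f'=0$.

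The last fact has the following consequence, since simple interior zeros are stable under perturbation.

**(Z)** If absolutely continuous $f_N$ satisfy $(f_N,f_N')\Rightarrow(f,f')$ in the uniform norm, with $f$ as above, then the number of zeros and the number of sign changes of $f_N$ converge in law to the finite number of zeros of $f$.

*Notation.* Case I is that of Theorem 1. Cases II and III are the first and second lines of (2.3). Put $\bar u=\min(u,1-u)$ and
$$w(u)=\begin{cases}ug(u),&u\le1/2,\\1-u,&u>1/2,\end{cases}\qquad k=Nw,\qquad\sigma=\bar u\,k^{-1/2},\qquad\omega=Q/q .$$

When one end of $(0,1)$ has been fixed, we regard functions of $u$ as functions of the distance $v=\bar u$ to that end. Then $\omega$ is regularly varying of index $1$, and $v/\omega$ tends to $\kappa$ at the lower end and to $\xi$ at the upper end. Let $a$ and $b$ be the indices of $\sigma$ and $vq\sigma$:
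$$(a,b)=\Big(\tfrac{1-\theta}2,\tfrac{1-\theta}2+\kappa\Big)\ \text{ at the lower end},\qquad(a,b)=\Big(\tfrac12,\tfrac12-\xi\Big)\ \text{ at the upper end}.$$
The index of $k$ is $2-2a$. An end is *light* if $a,b>0$, and *heavy* otherwise. Since $N$ enters $k$ and $\sigma$ only through a constant factor, the bounds of Potter and Karamata are uniform in $N$.

At each end define $v_N$ by $k(v_N)=1$. Let $\beta_N$ be $N^{-1/2}$ in Case I, $N^{-2}q(1-1/N)$ in Case II, and the lower $v_N$ in Case III. Then $\beta_N=N^{-r+o(1)}$, with $r=\frac12$, $1-\xi$ and $\frac1{1+\theta}$, respectively.

Decrease $\eta$ so that $\eta\le\min(1/10,r)$. Fix $\delta\in(0,r/48)$ so small that multiplication by $k^{\pm\delta}$ preserves the signs of the nonzero indices $a,b$, and that $\delta<\frac12-r$ in Cases II and III.

The *windows* are the intervals $(2^{-j-1},2^{-j}]$ and $(1-2^{-j},1-2^{-j-1}]$, $j\ge1$. A subscript $I$ denotes the value at the midpoint of the window $I$. On either half, $k_I$ at least doubles at each step toward $1/2$.

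Positive constants $c,C$ may change from line to line. All $O_P$ and $o_P$ bounds are uniform in $u$ over the stated range.

Let $\lambda_N=\mu_n/\mu-1$. The df $\hat F_n((1+\lambda_N)x)$ has mean $\mu$ and Lorenz curve $L_n$. Define
$$\Delta_N(u)=\hat F_n((1+\lambda_N)Q(u))-u,\qquad D_N(u)=\int_0^u\Delta_Nq=-\int_u^1\Delta_Nq.\tag{3.1}$$

**Lemma 1.** $\mathcal S(L_n-L_F)=\mathcal S(D_N)$.

**Proof.** The convex conjugate of an integrated quantile function is the integrated df [15]. Hence, for $f_1=\mu L_n$ and $f_2=\mu L_F$, we have $D_N=(f_1^*-f_2^*)\circ Q$.

Suppose that $f_1-f_2$ alternates in sign at $t_0<\dots<t_m$, and let $x_i$ be a subgradient of $\max(f_1,f_2)$ at $t_i$. If $f_1(t_i)>f_2(t_i)$, then
$$f_1^*(x_i)=t_ix_i-f_1(t_i)<t_ix_i-f_2(t_i)\le f_2^*(x_i),$$
and symmetrically in the other case. The $x_i$ are nondecreasing, and they are distinct because the signs alternate. So $\mathcal S(f_1^*-f_2^*)\ge\mathcal S(f_1-f_2)$. Conjugating again gives equality. □

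Each $x_i$ is a $t_i$-quantile of one of the two laws. We shall see that $\sup|\Delta_N|\to0$ in probability. The assertions about $[p_0,p_1]$ therefore follow from the same assertions for $D_N$ on compact subintervals of $(0,1)$.

Put $V_i=F(T_i)$ and $W_i=(U_i,V_i)$. The $V_i$ have df $g$, and $(W_i)$ has the mixing coefficients of $(X_i)$. Call $e$ an *envelope of weight* $w\le1$ if
$$0\le e\le C,\qquad Ee(W_1)\le Cw,\qquad Ee(W_1)e(W_j)\le Cw^{1+\eta}\quad(j\ge2).$$
By **C** and the independence of the $V_i$, the functions
$$e_v=1\{V\le v\}(1\{U\le v\}+v)\quad\text{and}\quad e_v=1\{U\ge1-v\}$$
are envelopes of weight $w(v)$ at the lower and the upper end, respectively.

**Lemma 2.** Let $e$ be an envelope of weight $w$, and let $k=Nw$. Suppose that $|\psi|\le e$ and $E|\psi|\le Chw$, where $0<h\le1$. Put $S_\psi=\sum_{i\le N}(\psi(W_i)-E\psi)$. Then $ES_\psi^2\le Ck$. If $k\ge1$, the following also hold.

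(a) $ES_\psi^4\le C(k^2h^{3/2}+k^{1+\eta})$.

(b) $\big|Ee^{itS_\psi/\sqrt k}-e^{-t^2\operatorname{Var}\psi/(2w)}\big|\le C(1+|t|)^3(w^c+k^{-c})$.

(c) Let $\psi_t$, $0\le t\le1$, be nondecreasing in $t$, with $|\psi_t|\le e$ and $E(\psi_t-\psi_s)\le Cw(t-s)$ for $s<t$. Then $\zeta(t)=k^{-1/2}S_{\psi_t}$ satisfies $\|\sup|\zeta|\|_4\le C$. Moreover, $\|\operatorname{osc}_J\zeta\|_4\le C|J|^{3/8}$ for every interval $J$ with $|J|\ge k^{-1/4}$.

**Proof.** The covariance at lag $j\ge1$ is at most $C\min(hw,w^{1+\eta},\alpha(j))$ in modulus. Take the geometric mean with weights $\frac34$, $\frac14-s$ and $s$, where $s>0$ is small. This gives
$$\sum_{j\ge1}|\operatorname{Cov}(\psi(W_1),\psi(W_{1+j}))|\le Ch^{3/4}w^{1+c}.\tag{3.2}$$
Since $\operatorname{Var}\psi\le Chw$, the variance bound follows. Put $\ell=\lceil N^{\eta/6}\rceil$, so that $N^4\alpha(\ell)\to0$.

(a) Expand the fourth power over $i_1\le i_2\le i_3\le i_4$. If some gap exceeds $\ell$, the expectation factorizes there up to $C\alpha(\ell)$. Only the middle gap leaves a nonzero product, and by (3.2) these products sum to at most $Ck^2h^{3/2}$. Terms with $i_1=i_4$ contribute at most $Ck$. There remain at most $CN\ell^3$ terms, each bounded by $Cw^{1+\eta}$.

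(b) Use long blocks of length $\ell^2$ separated by gaps of length $\ell$. By (3.2), the omitted terms have total variance at most $Ck/\ell$. The centered block sums $S_j$ satisfy
$$k^{-1}\sum_j ES_j^2=w^{-1}\operatorname{Var}\psi+O(w^c+\ell^{-1}).$$
Also $ES_j^4\le C(\ell^2w+\ell^8w^{1+\eta})$. Thus $\sum ES_j^4\le Ck^{1+\eta}$, and $\sum E|S_j|^3\le Ck^{1+\eta/2}$ by the Cauchy–Schwarz inequality. The characteristic function factorizes over the blocks up to $CN\alpha(\ell)$. Lyapunov's estimate for independent summands now gives (b).

(c) By (a), an increment of $\zeta$ over a length $h\ge k^{-3/5}$ has fourth moment at most $Ch^{3/2}$. Bisect $J$ repeatedly, down to a mesh in $[k^{-3/5},2k^{-3/5})$. The oscillation over the resulting grid has $L^4$ norm at most
$$C\sum_{i\ge0}\big(2^i(2^{-i}|J|)^{3/2}\big)^{1/4}\le C|J|^{3/8}.$$
By monotonicity, passing from the grid to $J$ costs at most $Ck^{1/2-3/5}\le C|J|^{3/8}$. The bound on $\sup|\zeta|$ follows by adding $\|\zeta(0)\|_4$. □

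Let $P_N$ denote the average over $i\le N$. Put $\hat H=\hat F_n\circ Q$, $R(u)=(1-u)g(u)$ and
$$H_N(u)=P_N1\{V\le U\le u\},\quad R_N(u)=P_N1\{V\le u\le U\},\quad M_N(u)=H_N(u)-\int_0^u\frac{R_N(s)}{1-s}\,ds .$$
Then $\int\phi\,dM_N=P_N\psi_\phi$, where
$$\psi_\phi=\phi(U)1\{V\le U\}-\int\frac{\phi(s)1\{V\le s\le U\}}{1-s}\,ds,\qquad E\psi_\phi=0,\qquad E\psi_\phi^2=\int\phi^2g.\tag{3.3}$$
The last identity is the martingale isometry for a single pair. If $|\phi|\le1$ is supported in a window $I$, then $\psi_\phi$ has an envelope of weight $w_I$. Define
$$Z_N=2\hat H(\tfrac12)-1,\qquad A_N(u)=\begin{cases}(1-u)\int_0^u dM_N/R,&u\le1/2,\\(1-u)\int_{1/2}^u dM_N/R,&u>1/2.\end{cases}$$

**Lemma 3.** For every window $I$,
$$\Big\|\operatorname{osc}_I\int\frac{dM_N}R\Big\|_2\le Cu_Ik_I^{-1/2}.\tag{3.4}$$
On the upper half, and on the lower half if $\theta<1$,
$$\big\|\sup_I|A_N|\big\|_2\le C\sigma_I,\qquad A_N=O_P\big(\sigma\max(k^\delta,k^{-\delta})\big).\tag{3.5}$$
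On the same halves, if $J\subset I$ is an interval of length $h|I|$ with $h\ge k_I^{-1/4}$, then
$$P(\operatorname{osc}_JA_N>h^{1/12}\sigma_I)\le Ch^{7/6}.\tag{3.6}$$

**Proof.** Take $\phi=(R_I/R)1_{I\cap(0,s]}$. Each of the two terms of $\psi_\phi$ is monotone in $s$ and satisfies the conditions of Lemma 2(c). This proves (3.4) when $k_I\ge1$. When $k_I<1$, bound both terms by the envelope $e$ and use $\|P_Ne\|_2\le C(w_I/N)^{1/2}$.

Summing (3.4) over windows gives the first part of (3.5). The second part follows because $\sum_I\min(k_I^\delta,k_I^{-\delta})\le C$.

Finally, $\operatorname{osc}_JA_N/\sigma_I$ is bounded by a variable of $L^4$ norm at most $Ch^{3/8}$, plus $Ch\sup_I|A_N|/\sigma_I$. Markov's inequality gives (3.6). □

**Lemma 4.** We have $Z_N=O_P(\beta_N)$, and $\hat H(u)-u=O_P(\bar u)$ on $(0,1)$. Moreover,
$$\hat H(u)-u=\begin{cases}A_N(u)+O_P(\sigma k^{-\delta}),&u\le1/2,\ \theta<1,\\ Z_N(1-u)+O_P(\min(\beta_N,\sigma k^{\delta})),&u\le1/2,\ \theta>1,\\ Z_N(1-u)+A_N(u)+O_P(\sigma k^{-\delta}),&u>1/2.\end{cases}\tag{3.7}$$

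**Proof.** *One window.* Let $k_I\ge1$ and $\rho_N=R_N/R-1$. For $s\in I$,
$$1\{V\le s\le U\}=1\{V\le s,\ V\le U,\ U\ge\inf I\}-1\{V\le U,\ \inf I\le U<s\}.$$
Parametrize $I$ by $[0,1]$ through an affine function of $s/|I|+g(s)/g_I$. After multiplication by $u_I$, both families on the right satisfy the conditions of Lemma 2(c). In this parameter $R/R_I$ is Lipschitz.

Cut $I$ into $m=\lfloor k_I^{1/4}\rfloor$ cells of equal parameter length. Then
$$\big\|\sup_I|\rho_N|\big\|_4\le Ck_I^{-1/2},\qquad\Big\|\max_{\text{cells}}\operatorname{osc}\rho_N\Big\|_4\le Ck_I^{-1/2}m^{-1/8}.$$
Call $I$ *good* if $\sup_I|\rho_N|\le\frac12$ and $\int_IdH_N\le Cw_I$, for a suitable $C$. With probability at least $1-C/K$, all windows with $k_I\ge K$ are good. We work on this event, with $K$ large and fixed.

Put $\Lambda_N(u)=-\log\{(1-\hat H(u))/(1-u)\}$. By (1.1), the increment of $\Lambda_N$ over a subinterval of such a window equals
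$$\int\frac{dM_N}{R_N}+O\Big(\frac{u_I}{k_I}\Big)=\int\frac{dM_N}R-\int\frac{\rho_N}{1+\rho_N}\frac{dM_N}R+O\Big(\frac{u_I}{k_I}\Big).$$
The total variation of $\int dM_N/R$ on $I$ is at most $Cu_I$. Freezing $\rho_N$ on each cell, we bound the last integral by
$$Cm\sup_I|\rho_N|\cdot\operatorname{osc}_I\int\frac{dM_N}R+Cu_I\max_{\text{cells}}\operatorname{osc}\rho_N .$$
This bound has expectation at most $Cu_Ik_I^{-1/2-1/32}$. Since $k_I$ grows geometrically, we obtain, uniformly over windows with $k_I\ge K$,
$$\operatorname{osc}_I\Big(\Lambda_N-\int\frac{dM_N}R\Big)=O_P(u_Ik_I^{-1/2-\delta}),\qquad\operatorname{osc}_I\Lambda_N=O_P(u_Ik_I^{-1/2+\delta}).\tag{3.8}$$
Let $(u_-,u_+]$ be the union of these windows.

*The lower half.* For small $c$, with probability close to one, no observed $U_i$ lies below $cu_-$. On $[cu_-,u_-]$,
$$R_N\ge P_N1\{V\le cu_-,\ U\ge\tfrac12\}\ge g(cu_-)/4$$
with probability tending to one, because the count is binomial given the $U_i$ and $Ng(cu_-)\to\infty$. Hence $\hat H(u_-)\le4H_N(u_-)/g(cu_-)=O_P(u_-)$. It follows that $\hat H(u)=O_P(u)$ on $(0,u_-]$.

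If $\theta<1$, sum the first bound in (3.8) from $u_-$ to $u$. Use (3.5) and $\hat H-u=(1-u)(1-e^{-\Lambda_N})$. This gives the first line of (3.7) for $u>u_-$. For $u\le u_-$, each term in that line is $O_P(\sigma k^{-\delta})$. In particular $Z_N=O_P(N^{-1/2})$.

For the other two lines we use the identity
$$1-\hat H(u)=(1-u)(1-Z_N)\exp\{\Lambda_N(\tfrac12)-\Lambda_N(u)\}.\tag{3.9}$$
If $\theta>1$, then $\sigma k^\delta$ has negative index at the lower end and has order $\beta_N$ at $u_-$. By (3.8), the exponent in (3.9) is $O_P(\sigma k^\delta)$ on $[u_-,\frac12]$. Together with the bound on $(0,u_-]$, this gives $Z_N=O_P(\beta_N)$ and the second line.

*The upper half.* On $(\frac12,u_+]$, the exponent in (3.9) is $-A_N/(1-u)+O_P(k^{-1/2-\delta})$. Expand the exponential, using (3.5) and $Z_N=O_P(N^{-2\delta})$. This gives the third line on that range, and also $1-\hat H(u_+)=O_P(1/N)$.

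There are no ties, so $\hat H=1$ from the largest observation onward. With probability at least $1-c$, no $U_i$ exceeds $1-c/N$. Hence $\hat H-u=O_P(\bar u)$ on $(u_+,1)$, where each term of the third line is therefore $O_P(\sigma k^{-\delta})$.

Finally, (3.8) gives $\Lambda_N=O_P(u)$ on $(u_-,u_+]$. So $\hat H-u=O_P(\bar u)$ there as well. □

**Lemma 5.** We have $\lambda_N=O_P(\beta_N)$, and $\lambda_N=-Z_N+o_P(\beta_N)$ in Case III. Put $\tau=F((1+\lambda_N)Q(u))$. For $\bar u\ge N^{-2}$,
$$\Delta_N(u)=(\hat H(\tau)-\tau)+(\tau-u),\qquad\tau-u=\lambda_N\omega\,(1+o_P(1))=O_P(N^{-r/2}\bar u).\tag{3.10}$$
At a light end, for $\bar u\le1/4$,
$$\Delta_N=A_N+\lambda_N\omega+Z_N(1-u)1\{u>\tfrac12\}+o_P(\beta_N\omega)+O_P(\sigma k^{-\delta}).\tag{3.11}$$
At either end, for fixed $K$, the function $D_N$ has $O_P(1)$ sign changes in $v\le Kv_N$.

**Proof.** We have $\mu\lambda_N=-\int_0^1(\hat H-u)q$. At a light end, $|A_N|$ and the remainder in (3.7) integrate against $q$ to $O_P(N^{-1/2})$. This settles Case I.

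In Case II, at the upper end, we use Lemma 4 together with
$$\int_{k\ge K}\sigma k^\delta q\le C\beta_NK^{-c}\quad(K\ge1),\qquad\int_{k\le1}\bar uq\le C\beta_N.\tag{3.12}$$
In Case III, $\int_0^{1/2}\min(\beta_N,\sigma k^\delta)q=o(\beta_N)$ by dominated convergence, and $\int_0^1(1-u)q=\mu$. This proves the claims about $\lambda_N$.

The function $y(t)=F(e^tQ(u))$ solves $y'=\omega(y)$. Since $\omega/\bar u$ is continuous and slowly varying at both ends, (3.10) follows.

For (3.11) on $\bar u\ge N^{-2}$, it remains to show that $A_N(\tau)-A_N(u)=O_P(\sigma k^{-\delta})$. Cut each window with $k_I\ge K$ into $\lfloor k_I^{r/4}\rfloor$ equal cells. By (3.6), outside an event of probability $CK^{-c}$, the oscillation on every cell is at most $C\sigma_Ik_I^{-r/48}$. With probability tending to one, $u$ and $\tau$ always lie in the same or adjacent cells. Where $k$ is bounded, use (3.5) instead.

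For $\bar u<N^{-2}$ we have $|\Delta_N|=\bar u$ with probability tending to one, and $\sigma\ge\bar u^{3/4}$. So every term of (3.11) is $O_P(\sigma k^{-\delta})$ there.

Finally, $\Delta_N$ has $O_P(1)$ jumps in $v\le Kv_N$ and is monotone between them. On any interval, $\mathcal S(D_N)\le\mathcal S(\Delta_N)+1$. □

Fix a light end, and put
$$B_v(x)=\frac{A_N(xv)}{\sigma(v)},\qquad Y_v(x)=\int_0^xB_v(y)\frac{q(yv)}{q(v)}\,dy .$$
Let $B$ be the continuous centered Gaussian process with covariance $\min(x,y)^{2a}/(2a)$, and let $Y(x)=\int_0^xB(y)y^{b-a-1}dy$.

The process $\tilde B(t)=e^{-at}B(e^t)$ is an Ornstein–Uhlenbeck process with rate $a$. The process $\tilde Y(t)=e^{-bt}Y(e^t)$ is the stationary, mixing solution of $\tilde Y'=\tilde B-b\tilde Y$. In units of $E\tilde B^2$,
$$E\tilde Y\tilde B=\frac1{a+b},\qquad E\tilde Y^2=\frac1{b(a+b)},\qquad E\tilde Y'^2=\frac a{a+b}.$$
Thus $(Y(1),B(1))$ is nondegenerate. By Rice's formula and the ergodic theorem, as $m\to\infty$,
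$$\frac{\#\{x\in[1,2^m]:Y(x)=0\}}{m\log2}\to\frac{\sqrt{ab}}\pi\quad\text{in }L^1.\tag{3.13}$$

**Lemma 6.** If $v\to0$ and $k(v)\to\infty$, then $(Y_v,B_v)\Rightarrow(Y,B)$ uniformly on compact subsets of $(0,\infty)$. For all sufficiently small $v$ with $k(v)\ge1$, and $0<s\le t$,
$$P(|Y_v(1)|\le s,\ |B_v(1)|\le t)\le Cst+C(1+s^{-1})^3\big(v^c+k(v)^{-c}\big).\tag{3.14}$$

**Proof.** We have $B_v(x)=(N/w(v))^{1/2}\int\phi\,dM_N$. At distance $yv$ from the lower or the upper end, respectively, the kernel $\phi$ equals
$$\frac{(1-xv)g(v)}{(1-yv)g(yv)}1\{y\le x\}\qquad\text{or}\qquad\frac{x}{y\,g(yv)}1\Big\{x\le y<\frac1{2v}\Big\}.$$
These tend to $y^{-\theta}1\{y\le x\}$ and $(x/y)1\{y\ge x\}$. The kernel of $Y_v(x)$ is obtained by integration.

Give kernels the norm $(w(v)^{-1}\int\phi^2g)^{1/2}$. Since $a,b>0$, Potter's bounds show that on a window with $y\asymp2^j$, $j\in\mathbb Z$, each kernel satisfies
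$$\sup|\phi|\cdot\big(w(yv)/w(v)\big)^{1/2}\le C2^{-c|j|}.$$
Hence the Gram matrices of the kernels converge to the covariance matrices of $(Y,B)$. By Lemma 2, restricting a kernel to $\Gamma^{-1}\le y\le\Gamma$ changes the variable in $L^2$ by $O(\Gamma^{-c})$. It changes the kernel in norm by the same order.

For a restricted kernel, $|\psi_\phi|\le C\Gamma^Ce_{\Gamma v}$. Apply Lemma 2(b) and (3.3), taking for $\Gamma$ a small power of $\min(1/v,k(v))$. The joint characteristic function of any fixed finite set of our variables is then within
$$C(1+|t|)^3\big(v^c+k(v)^{-c}\big)$$
of the Gaussian one with their Gram matrix. This gives finite-dimensional convergence, and Esseen's inequality gives (3.14). Asymptotic equicontinuity of $B_v$, and hence of $Y_v$, follows from (3.6). □

At a light end put $d(v)=\beta_N\omega(v)/\sigma(v)$. This function has positive index, and it measures the terms in $\lambda_N$ and $Z_N$ in (3.11) against $A_N$. In Case I let $v_N^*=1/4$. In Cases II and III choose $v_N^*\in(v_N,1/4)$ with $d(v_N^*)=1$, so that $v_N^*\to0$. In all cases $k(v_N^*)=N^{2r+o(1)}$. Therefore
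$$\frac{\sqrt{ab}}\pi\log\frac{v_N^*}{v_N}\sim\frac{r\sqrt{ab}}{\pi(1-a)}\log N=2rc_\pm\log N,\tag{3.15}$$
with $c_-$ at the lower end and $c_+$ at the upper end.

**Lemma 7.** At a light end, let $\mathcal S_K$ be the number of sign changes of $D_N$ on the union of the windows contained in $[Kv_N,v_N^*/K]$. For every $\epsilon_0>0$ and all sufficiently large $K$,
$$\limsup_{N\to\infty}P\big(|\mathcal S_K/\log N-2rc_\pm|>\epsilon_0\big)\le\epsilon_0 .$$

**Proof.** Put $\varepsilon=k^{-\delta}+d$. By (3.11) and Karamata's theorem, there is an event $\mathcal E$ of probability at least $1-\epsilon_0/2$ on which, for all $v\le1/4$,
$$|\Delta_N-A_N|\le C\sigma\varepsilon,\qquad\int_0^v|\Delta_N-A_N|q\le Cvq\sigma\varepsilon.\tag{3.16}$$
Here $C$ does not depend on $K$. Also $v\le Cd(v)$, so the factor $v^c+k^{-c}$ in (3.14) is at most a constant times a positive power of $\varepsilon$.

*Uniform integrability.* Fix a window $I$ in the stated range. Call a dyadic subinterval $J$ of length $h|I|$, $h=2^{-i}$, *double* if it contains at least two zeros of $D_N$. Then $\Delta_N$ takes both a nonnegative and a nonpositive value on $J$, so
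$$\sup_J|\Delta_N|\le\operatorname{osc}_J\Delta_N,\qquad\sup_J|D_N|\le C|J|q_I\operatorname{osc}_J\Delta_N .$$
Suppose also that $\mathcal E$ occurs, that $\varepsilon_I\le h^2$, and that $\operatorname{osc}_JA_N\le h^{1/12}\sigma_I$. At the midpoint $v$ of $J$ we then have
$$|B_v(1)|\le Ch^{1/12},\qquad|Y_v(1)|\le Ch^{13/12}.$$
By (3.6) and (3.14), there is $c_0>0$ such that
$$P(\mathcal E,\ J\text{ is double})\le Ch^{7/6}\quad\text{whenever }h\ge\varepsilon_I^{c_0}.$$

Let $i_I$ be the largest $i$ with $2^{-i}\ge\varepsilon_I^{c_0}$, and let $\nu_i$ be the number of double intervals of level $i$ in $I$. Then $E\nu_i1_{\mathcal E}\le C2^{-i/6}$ for $i\le i_I$.

For every $I$, remove from $\mathcal E$ the event $\nu_{i_I}>0$. The total probability removed is at most $C\sum_I\varepsilon_I^{c_0/6}\le CK^{-c}$. For large $K$, the remaining event $\mathcal E'$ has probability at least $1-\epsilon_0$.

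From level $i$ to level $i+1$, the number of intervals containing a zero increases by at most $\nu_i$. On $\mathcal E'$, the number $\mathcal N_I$ of zeros in $I$ is therefore at most $2^j+\sum_{j\le i<i_I}\nu_i$ for every $j\ge0$. Consequently
$$E(\mathcal N_I-2^j)^+1_{\mathcal E'}\le C2^{-j/6}.$$
So the variables $\mathcal N_I1_{\mathcal E'}$ are uniformly integrable over all $I$ and $N$.

*Averaging.* On $\mathcal E'$ the zeros in the range are finite in number, and $\mathcal S_K$ counts those at which $D_N$ changes sign. Group the windows into consecutive runs of $m$.

Consider any sequence of runs along which $\varepsilon\to0$. By (3.11), Lemma 6 and (Z), the count in the run converges in law to the number of zeros of $Y$ in $[1,2^m]$. Moreover, $\varepsilon\to0$ uniformly once we discard $\lceil\log\log N\rceil$ runs at each end of the range. The discarded windows contribute $o(\log N)$ in expectation on $\mathcal E'$.

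Uniform integrability and the triangle inequality now give
$$\limsup_{N\to\infty}E\Big|\frac{\mathcal S_K}{\log(v_N^*/v_N)}-\frac{\sqrt{ab}}\pi\Big|1_{\mathcal E'}\le E\Big|\frac{\#\{x\in[1,2^m]:Y(x)=0\}}{m\log2}-\frac{\sqrt{ab}}\pi\Big| .$$
Let $m\to\infty$, and use (3.13) and (3.15). □

**Proof of Theorem 1.** Both ends are light and $2r=1$. By Lemmas 1, 5 and 7, it suffices to show that $D_N$ has $O_P(1)$ sign changes on each compact subinterval of $(0,1)$.

Put $A_N^*(u)=(1-u)\int_0^udM_N/R$ on all of $(0,1)$. Lemmas 3–5 give, uniformly on compact subintervals and with errors $o_P(N^{-1/2})$,
$$\mu\lambda_N\approx-\int_0^1A_N^*q,\qquad\Delta_N\approx A_N^*+\lambda_N\omega,\qquad D_N(u)\approx\int_0^uA_N^*q-L_F(u)\int_0^1A_N^*q.\tag{3.17}$$
These are integrals against $M_N$. As in Lemma 6, restricting their kernels to a large compact set changes them, after multiplication by $\sqrt N$, by a uniformly small amount in $L^2$. The restricted summands are bounded.

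The central limit theorem and (3.6) therefore show that $\sqrt ND_N$ and its derivative converge in law to a centered $C^1$ Gaussian process $\mathcal D$ and its derivative. They also show that $N$ times the variance of the last expression in (3.17) tends to $\operatorname{Var}\mathcal D(u)$.

From (3.3), $E(A_N^*(u)\mid U_1,\dots,U_N)=P_N1\{U\le u\}-u$. The conditional expectation of the last expression in (3.17) is thus, up to an additive constant,
$$P_N\{(Q(u)-X)^++L_F(u)X\}.$$
Conditioning does not increase variance, so **D** gives $\operatorname{Var}\mathcal D(u)>0$. This variance is continuous in $u$, and (Z) applies. □

The last lemma uses the classical Poisson description of heavy-tailed sums; compare Davis [8].

**Lemma 8.** In Cases II and III, take $v=v_N^*$ at the light end. Every subsequential limit of $(\lambda_N/\beta_N,Y_v,B_v)$ has the form $(\Xi,Y,B)$, where $\Xi$ has a density and is independent of $(Y,B)$.

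**Proof.** Let $y$ be the distance of $U$ from the heavy end, divided by the $v_N$ of that end. Put
$$\chi_K=1\{V\le U,\ K^{-1}<y\le K\}\times\begin{cases}(y^{-\xi}-K^{-\xi})/(\mu\xi)&\text{in Case II},\\-y^{-\theta}&\text{in Case III}.\end{cases}$$
We claim that $\lambda_N/\beta_N=\sum_{i\le N}\chi_K(W_i)+C_K+\text{error}$, where $C_K$ is a constant and the error tends to zero in probability as first $N\to\infty$ and then $K\to\infty$. An observation with $y\le1/K$ occurs with probability at most $1/K$, so we may ignore this event.

*Case II.* By (3.12), the range $u\le1-K/N$ contributes $O_P(\beta_NK^{-c})+o_P(\beta_N)$ to $\mu\lambda_N=-\int(\hat H-u)q$.

Take $u^\circ=1-K_N/N$, where $K_N\to\infty$ so slowly that $u^\circ\to1$ and $K_N(1-g(u^\circ))\to0$. With probability tending to one, every pair with $U_i>u^\circ$ has $V_i\le u^\circ$. The product (1.1) then telescopes, and for $u\ge u^\circ$,
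$$1-\hat H(u)=\frac{1-\hat H(u^\circ)}{P_N1\{U>u^\circ\}}\,P_N1\{U>u\}.$$
The fraction tends to $1$ in probability by Lemmas 2 and 4. Integrating against $q$ over $(1-K/N,1)$ proves the claim.

*Case III.* By (3.7) and Lemma 5,
$$-\lambda_N=\hat H(Kv_N)-Kv_N+O_P(\beta_NK^{-c})+o_P(\beta_N).$$
For $s\le Kv_N$,
$$P_N1\{V\le s,\ U\ge Kv_N\}\le R_N(s)\le P_N1\{V\le s\}.$$
Both bounds are monotone in $s$. At $s=yv_N$, the corresponding counts are binomial given the $U_i$, with diverging means. Hence $R_N(yv_N)/g(v_N)\to y^\theta$ in probability, uniformly on $[1/K,K]$. The product defining $\hat H(Kv_N)$ has $O_P(1)$ factors, and expanding it proves the claim.

*The joint limit.* Use the blocks of Lemma 2(b). With probability tending to one, no omitted index has $\chi_K\ne0$. A long block contains two such indices with probability $O(\ell^4N^{-1-\eta})$. Hence $\sum\chi_K(W_i)$ converges in law to the corresponding sum over a Poisson process in $y$. The intensity is $dy$ in Case II and $y^\theta dy$ in Case III.

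Let $K\to\infty$ and apply Fatou's lemma to the integral of $1-\cos(t\chi_K)$ against this intensity. We obtain $|Ee^{it\Xi}|\le\exp(-c|t|^{s})$, where $s=1/\xi$ or $s=1+1/\theta$. Thus $\Xi$ has a density.

For independence, take a linear combination of values of $(Y_v,B_v)$, with kernels restricted as in Lemma 6 and $\Gamma$ fixed. Its part $S'$ from one long block satisfies $\|S'\|_\infty\le C\ell^2k(v)^{-1/2}\to0$. If $S''$ is the sum of $t\chi_K$ over the same block, then
$$|Ee^{i(S'+S'')}-Ee^{iS'}Ee^{iS''}|\le4\|S'\|_\infty P(S''\ne0).$$
These probabilities have a bounded sum over the blocks. So the joint characteristic function factorizes in the limit. Now let $\Gamma,K\to\infty$. □

**Proof of Theorem 2.** Lemma 7 at the light end gives the constant in (2.3). We show that the rest of $(0,1)$ contributes $O_P(1)$ sign changes. By Lemma 8, $\beta_N/|\lambda_N|=O_P(1)$.

Put $\Phi(u)=\int_0^uQ$ in Case II and $\Phi(u)=-(1-u)Q(u)$ in Case III.

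*The light end.* Here $|\Phi|\asymp vq\omega$. Integrating (3.11) gives, for $v\le1/4$,
$$D_N=(\lambda_N+o_P(\beta_N))\Phi\pm\int_0^vA_Nq+O_P(vq\sigma k^{-\delta}).\tag{3.18}$$
By (3.5),
$$E\sup_{Kv_N^*\le v\le1/4}\frac{\int_0^v|A_N|q}{\beta_N|\Phi|}\le C\sum_I\frac1{d_I}\le CK^{-c},$$
where the sum is over the windows meeting this range. So for large $K$, with probability close to one, $D_N$ has no zero in $[Kv_N^*,1/4]$.

On $[v_N^*/(2K),Kv_N^*]$, rescale by $v=xv_N^*$. By (3.11) and Lemma 8, along subsequences the normalized $D_N$ converges in law, together with its derivative, to $\pm Y(x)+c'\Xi x^{1+b-a}$ for a constant $c'$. By independence this limit has bounded one-dimensional densities. So (Z) gives $O_P(1)$ sign changes on this range. The range $v\le2Kv_N$ is covered by Lemma 5.

*Compact subintervals.* By (3.7) and (3.10), $\Delta_Nq=\lambda_N\Phi'+o_P(\beta_N)$. With (3.18), this gives $D_N=\lambda_N\Phi+o_P(\beta_N)$. Since $\Phi$ has no zero in $(0,1)$, with probability tending to one $D_N$ has no zero on a given compact subinterval.

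*The heavy end in Case II.* By (3.7), (3.10) and (3.12), on $[\frac12,1-K/N]$,
$$D_N=\lambda_N\Phi+o_P(\beta_N)+O_P(\beta_NK^{-c}).$$
There $\Phi\ge\Phi(\frac12)>0$. For large $K$, with probability close to one, this interval contains no zero. Lemma 5 covers $(1-K/N,1)$.

*The heavy end in Case III.* By (3.7) and (3.10), on $[Kv_N,u_0]$,
$$\Delta_N=Z_N+O_P(\beta_N)\Big(K^{-c}+\sup_{u\le u_0}\omega(u)\Big).$$
For large $K$ and small $u_0$, we therefore have $\Delta_N/Z_N\ge\frac12$ on this interval with probability close to one. Since $\Delta_N=O_P(u)$, we also have $D_N(Kv_N)=O_P(\beta_Nv_Nq(v_N))$. On the other hand,
$$\frac1{v_Nq(v_N)}\int_{Kv_N}^{K'v_N}q\to\int_K^{K'}y^{\kappa-1}dy,$$
which is unbounded in $K'$. For large $K'$, with probability close to one, $D_N$ thus has the sign of $Z_N$ throughout $[K'v_N,u_0]$. Lemma 5 covers $(0,K'v_N)$, and Lemma 1 completes the proof. □

**Proof of Theorem 3.** Mark the quantities of the second sample by a superscript $(2)$. The proof of Lemma 1 gives $\mathcal S(L_n-L')=\mathcal S(D_N-D_N^{(2)})$. Replace $\Delta_N$, $A_N$, $\lambda_N$ and $Z_N$ by the differences between the two samples.

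The expansions used in the counting arguments are linear in these quantities, so they persist. So do (3.5) and (3.6), up to constants. The function $\Delta_N-\Delta_N^{(2)}$ is constant between its jumps, so the last assertion of Lemma 5 also holds.

By independence, each characteristic function is replaced by its squared modulus. Hence (3.14) persists, the Gaussian limits are multiplied by $\sqrt2$ in law, and $\Xi$ is replaced by $\Xi-\Xi^{(2)}$, which has a density. Multiplication by $\sqrt2$ does not move zeros. The proofs of Lemma 7 and of Theorems 1 and 2 therefore apply without further change. □

## References

1. Azaïs, J.-M. and Wschebor, M. *Level Sets and Extrema of Random Processes and Fields*. Wiley, Hoboken (2009).
2. Beare, B.K. and Kaji, T. The integrated quantile process under heavy tails. arXiv:2612.17959 (2026).
3. Bingham, N.H., Goldie, C.M. and Teugels, J.L. *Regular Variation*. Cambridge University Press (1987).
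4. Bolbolian Ghalibaf, M., Fakoor, V. and Azarnoosh, H.A. Asymptotic behaviors of the Lorenz curve for left truncated and dependent data. *Journal of Sciences, Islamic Republic of Iran*. **23**: 171-177 (2012).
5. Csörgő, M., Csörgő, S. and Horváth, L. *An Asymptotic Theory for Empirical Reliability and Concentration Processes*. Lecture Notes in Statistics **33**, Springer (1986).
6. Csörgő, M., Csörgő, S., Horváth, L. and Mason, D.M. Weighted empirical and quantile processes. *Ann. Probab.* **14**: 31-85 (1986).
7. Cunden, F.D., Facchi, P., Florio, G. and Gramegna, G. Generic aspects of the resource theory of quantum coherence. *Phys. Rev. A*. **103**: 022401 (2021).
8. Davis, R.A. Stable limits for partial sums of dependent random variables. *Ann. Probab.* **11**: 262-269 (1983).
9. Esseen, C.G. On the Kolmogorov-Rogozin inequality for the concentration function. *Z. Wahrscheinlichkeitstheorie Verw. Gebiete*. **5**: 210-216 (1966).
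10. Goldie, C.M. Convergence theorems for empirical Lorenz curves and their inverses. *Adv. Appl. Probab.* **9**: 765-791 (1977).
11. Ibragimov, I.A. and Linnik, Yu.V. *Independent and Stationary Sequences of Random Variables*. Wolters-Noordhoff, Groningen (1971).
12. Jain, V., Kwan, M. and Michelen, M. Entangled states are typically incomparable. arXiv:2406.03335 (2024).
13. McKean, H.P. A winding problem for a resonator driven by a white noise. *J. Math. Kyoto Univ.* **2**: 227-235 (1963).
14. Nguyen, H., Nguyen, O. and Vu, V. On the number of real roots of random polynomials. *Commun. Contemp. Math.* **18**: 1550052 (2016).
15. Ogryczak, W. and Ruszczyński, A. Dual stochastic dominance and related mean-risk models. *SIAM J. Optim.* **13**: 60-78 (2002).
16. Stute, W. and Wang, J.-L. The central limit theorem under random truncation. *Bernoulli*. **14**: 604-622 (2008).
17. Tse, S.M. Lorenz curve for truncated and censored data. *Ann. Inst. Statist. Math.* **58**: 675-686 (2006).
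18. Woodroofe, M. Estimating a distribution function with truncated data. *Ann. Statist.* **13**: 163-177 (1985).
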